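\documentclass[12pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}{Statement}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\XX}{\mathcal X}
\newcommand{\HS}{\mathcal H}
\newcommand{\GS}{\mathcal G}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Alg}{\mathcal A_n}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CMI}[1]{\mathrm{CMI}_{#1}(\Alg)}

\title[A counting proof for the CMI of proper learners]
{A counting proof that VC dimension does not bound the
information complexity of proper learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Haghifam, Dziugaite,
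Moran, and Roy: in the realizable case, proper learners with small empirical
risk cannot always keep their conditional mutual information (CMI) below a
function of the VC dimension. The original proof rests on a lower bound for
the sample complexity of proper PAC learning. We replace that theorem, and
the coupon collector analysis behind it, by a one-line count of training
sequences. The same count gives, for every $d\ge1$, a class of dimension $d$
on which consistent proper learners need CMI at least
$\frac{d}{18}\log\frac nd$ for every sample size $n>d$.
\end{abstract}

\maketitle

\section{Introduction}

\citet{SZa} bounded generalization error in terms of conditional mutual
information (CMI), and proved that empirical risk over a class of VC
dimension $d$ can be minimized with CMI at most $d\log n+2$ on $n$ examples.
They then conjectured that a proper learner can achieve $O(d)$ \citep{SZb}.
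\citet{HDMR20} disproved this in the realizable case, even when $O(d)$ is
relaxed to an arbitrary function of $d$.

Their argument, which is also used in \citet[Thm.~4.4]{HDMR21}, is the only
earlier proof that we know. It converts a CMI bound into a risk bound, and
that into a PAC guarantee, which for small $\epsilon$ contradicts the
$\Omega(\frac d\epsilon\log\frac1\epsilon)$ lower bound for proper learning
of \citet[Thm.~11]{BHMZ}. Most of the work lies in this imported lower bound,
which comes from a coupon collector estimate for the number of points that
the sample misses \citep[App.~C]{BHMZ}.

In this note, we prove the theorem from the definitions. Suppose that the data
are uniform on all but one of $m+1$ points. There are $(m+1)^n$ conceivable
training sequences, each of probability at most $m^{-n}$. Hence the
probabilities of identifying the omitted point, summed over its $m+1$ possible
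positions, total at most $(1+1/m)^n$. This count and Gibbs' inequality are
enough. We never examine which points the sample misses, and we need no tail
bound and no notion of sample complexity.

The ingredients have precedents. The omitted-point example is folklore. It is
analyzed by coupon collecting in \citet{BHMZ}, who trace the idea to
\citet{DS}, and in \citet[\S5]{ABCKRW} and \citet{NS}. Our count is an
instance of the standard bound on guessing probability that underlies maximal
leakage \citep{IWK}. Lemma~\ref{lem:guess} is a variant of an inequality of
\citet{SZa}. Our contribution is the short proof obtained by putting the count
in place of the coupon collector.

\section{Preliminaries}

An \emph{example} is a pair $(x,y)\in\XX\times\{0,1\}$, and a classifier
$h:\XX\to\{0,1\}$ \emph{errs} on it if $h(x)\ne y$. The \emph{risk}
$R_\Dist(h)$ is the probability that $h$ errs on an example drawn from
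$\Dist$. The \emph{empirical risk} $\hat R_s(h)$ is the fraction of the
entries of a sequence $s$ on which $h$ errs. Given a class $\HS$ of
classifiers, we call $\Dist$ (respectively, $s$) \emph{realizable} if some
member of $\HS$ has zero risk (respectively, zero empirical risk). A
\emph{proper learner} for $\HS$ consists of possibly randomized maps $\Alg$,
$n\ge1$, from sequences of $n$ examples to $\HS$. All of the domains and
classes that we construct are countable, so measurability is automatic.
Logarithms are natural, and $[n]=\{1,\dots,n\}$.

To define CMI, draw $2n$ independent examples
$Z=(Z_{i,j})_{i\in\{0,1\},\,j\in[n]}$ from $\Dist$, and an independent uniform
vector $U\in\{0,1\}^n$. Train the learner, with independent internal
randomness, on $S_n=(Z_{U_j,j})_{j\in[n]}$, and write $W=\Alg(S_n)$. With $H$
denoting Shannon entropy,
\begin{equation}\label{eq:cmi}
 \CMI{\Dist}=I(W;U\mid Z)=n\log2-H(U\mid W,Z).
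\end{equation}
The held-out examples $Z_{1-U_j,j}$ have distribution $\Dist$ and are
independent of $W$.

The one fact we use about entropy is \emph{Gibbs' inequality}: if $p$ and $q$
are probability mass functions on a finite set, then
$H(p)\le-\sum_u p(u)\log q(u)$. It follows by applying $\log x\le x-1$ to the
ratios $q(u)/p(u)$.

\section{Conjectures}

\citet{HDMR20} formulate the following relaxation of the conjectures of
Steinke and Zakynthinou.

\begin{statement}\label{st}
For some real-valued function $f$ and some constant $c\ge0$, every class of
finite VC dimension $d$ has a proper learner that satisfies, at each sample
size $n\ge d$,
\begin{enumerate}
\item[(i)] $\CMI{\Dist}\le f(d)$ for every distribution $\Dist$; and
\item[(ii)] $\EE\hat R_s(\Alg(s))\le cd/n$ for every fixed realizable sequence
$s$ of length $n$.
\end{enumerate}
\end{statement}

Requiring $f$ to be linear gives Conjecture~7 of \citet{SZb}, and further
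requiring $c=0$ gives their Conjecture~8. We refute Statement~\ref{st} for all
$f$ and $c$, using (i) only for realizable distributions.

\section{An Obstruction to Proper Learning}

A classifier that errs more often on held-out examples than on training
examples reveals which are which. \citet[Thm.~5.8]{SZa} quantify this by the
inequality $\EE R_\Dist(W)\le2\EE\hat R_{S_n}(W)+3\CMI{\Dist}/n$. A slightly
weaker form suffices for us, and can be proved by betting three to one that a
misclassified example was held out. This is the variational bound of
\citet{BA}, applied to a loss-based membership guess like that of \citet{YGFJ}.

\begin{lemma}\label{lem:guess}
For every learner, sample size $n$, and distribution $\Dist$,
\[
 \CMI{\Dist}\ \ge\ \frac n3\,\EE R_\Dist(W)-n\,\EE\hat R_{S_n}(W).
\]
\end{lemma}

\begin{proof}
Let $L_{i,j}$ be the indicator that $W$ errs on $Z_{i,j}$, and put
\[
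 q(u)=\prod_{j=1}^n\Bigl(\frac12+\frac{L_{1-u_j,j}-L_{u_j,j}}4\Bigr),
 \qquad u\in\{0,1\}^n.
\]
The values of the $j$th factor at $u_j=0$ and $u_j=1$ are positive and sum to
one, so $q$ is a probability mass function determined by $(W,Z)$. By
\eqref{eq:cmi} and Gibbs' inequality, applied conditionally on $(W,Z)$,
\[
 \CMI{\Dist}\ge\EE\log\bigl(2^nq(U)\bigr)
 =\sum_{j=1}^n\EE\log\Bigl(1+\frac{L_{1-U_j,j}-L_{U_j,j}}2\Bigr).
\]
For $a,b\in\{0,1\}$ we have $\log(1+\frac{b-a}2)\ge\frac b3-a$: this is clear
if $a=b$, and otherwise it reads $\log\frac32\ge\frac13$ or $\log\frac12\ge-1$.
The claim follows, because $\EE L_{1-U_j,j}=\EE R_\Dist(W)$ and
$\sum_jL_{U_j,j}=n\hat R_{S_n}(W)$.
\end{proof}

\begin{theorem}[\citealp{HDMR20}]\label{thm:main}
No choice of $f$ and $c$ satisfies Statement~\ref{st}.
\end{theorem}

\begin{proof}
Suppose that $f$ and $c$ do. Choose positive integers $k>6(f(1)+c)$ and
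$m\ge2e^k$, and let $n=km$. On $\XX=\{0,\dots,m\}$, let $h_t$ be the indicator
of the point $t$. The class $\HS=\{h_0,\dots,h_m\}$ has VC dimension one. Take
the learner that Statement~\ref{st} provides for it.

Let $\Dist_t$ be uniform on the $m$ examples $(x,0)$ with $x\ne t$, and write
$\PP_t$ for probability when the data come from $\Dist_t$. Under $\Dist_t$,
the classifier $h_t$ has risk zero and every other member of $\HS$ has risk
$1/m$.

Whatever $t$ is, $S_n$ is one of the $(m+1)^n$ sequences
$s\in(\XX\times\{0\})^n$, and each of these has probability at most $m^{-n}$.
Therefore
\begin{equation}\label{eq:count}
 \sum_{t=0}^m\PP_t(W=h_t)
 \le\frac1{m^n}\sum_s\sum_{t=0}^m\PP\bigl(\Alg(s)=h_t\bigr)
 =\Bigl(1+\frac1m\Bigr)^n\le e^k\le\frac m2.
\end{equation}
So $\PP_t(W=h_t)\le1/2$ for some $t$. Under this $\Dist_t$, the expected risk
of $W$ is at least $1/(2m)$. Its expected empirical risk is at most $c/n$ by
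(ii), since $S_n$ is realizable. Lemma~\ref{lem:guess} now gives
$\CMI{\Dist_t}\ge k/6-c>f(1)$, contradicting (i).
\end{proof}

This completes the proof of the main theorem. The class above depends on $f$
and $c$, whereas the argument of \citet{HDMR20} also supplies a fixed class on
which CMI is unbounded. The same count recovers that conclusion, in every
dimension and with an explicit rate.

\begin{theorem}\label{thm:rate}
For every $d\ge1$ there is a class $\HS_d$ of VC dimension $d$ such that, for
every proper learner for $\HS_d$ and every $n>d$, some realizable distribution
$\Dist$ satisfies
\[
 \CMI{\Dist}\ \ge\ \frac d{18}\log\frac nd-n\,\EE\hat R_{S_n}(W).
\]
In particular, if the learner satisfies \textup{(ii)} for some $c$, then the
supremum of its CMI over realizable distributions tends to infinity with $n$.
\end{theorem}

\begin{proof}
Let $V$ consist of distinct points $v_{m,x}$, indexed by integers $m\ge1$ and
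$0\le x\le m$. Let $\GS$ consist of the indicators of the pairs
$\{v_{m,0},v_{m,x}\}$ with $1\le x\le m$. This class shatters a point. Only
the listed pairs can be labeled $(1,1)$, and no member of $\GS$ labels
$(v_{m,0},v_{m,x})$ by $(0,1)$, so $\GS$ has VC dimension one. For each $m$,
every member of $\GS$ errs on exactly one of the $m+1$ examples
\begin{equation}\label{eq:star}
 (v_{m,0},1),\ (v_{m,1},0),\ \dots,\ (v_{m,m},0),
\end{equation}
and all $m+1$ possibilities occur. (The members built from other values of $m$
err on the first example.) Let $\HS_d$ consist of the classifiers on $d$
disjoint copies of $V$ whose restriction to each copy lies in $\GS$. A set is
shattered by $\HS_d$ exactly when its part in each copy is shattered by $\GS$,
so $\HS_d$ has VC dimension $d$.

Put $r=n/d>1$ and $m=\lceil2r/\log r\rceil$. Since $0<\log r\le\sqrt r$,
\[
 e^{r/m}\le\sqrt r\le\frac m2
 \qquad\text{and}\qquad
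 m\le\frac{3r}{\log r}.
\]
For $h\in\HS_d$ and $i\in[d]$, let $\tau_i(h)\in\{0,\dots,m\}$ be the index of
the example in the $i$th copy of \eqref{eq:star} on which $h$ errs. For
$t\in\{0,\dots,m\}^d$, delete the example with index $t_i$ from the $i$th copy
for each $i$, and let $\Dist_t$ be uniform on the remaining $dm$ examples.
Then $\Dist_t$ is realizable, and
\[
 R_{\Dist_t}(h)=\frac{|\{i\in[d]:\tau_i(h)\ne t_i\}|}{dm}.
\]

Fix $i$ and all coordinates of $t$ other than $t_i$. As $t_i$ varies, the
supports of the $\Dist_t$ stay within a single set of $dm+1$ examples. There
are thus at most $(dm+1)^n$ possible training sequences, each of probability
at most $(dm)^{-n}$. As in \eqref{eq:count},
\[
 \sum_{t_i=0}^m\PP_t\bigl(\tau_i(W)=t_i\bigr)
 \le\Bigl(1+\frac1{dm}\Bigr)^n\le e^{r/m}\le\frac m2.
\]
Hence, for each $i$, the average of $\PP_t(\tau_i(W)\ne t_i)$ over all $t$ is
at least $1/2$. Summing over $i$, we find a $t$ for which the expected risk is
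at least $1/(2m)\ge d\log r/(6n)$. Apply Lemma~\ref{lem:guess} to this
$\Dist_t$.
\end{proof}

\begin{remark}[Evaluated CMI]\label{rem:ecmi}
The guess $q$ depends on $(W,Z)$ only through the loss array $L=(L_{i,j})$.
Conditioning on $(L,Z)$ in the proof of Lemma~\ref{lem:guess} therefore shows
that both theorems hold for the \emph{evaluated CMI} $I(L;U\mid Z)$, which
never exceeds the CMI. For Theorem~\ref{thm:main}, this strengthening is noted
by \citet[Rem.~4.5]{HDMR21}.
\end{remark}

\section{Discussion}

The proof of Theorem~\ref{thm:main} isolates the role of properness. The count
\eqref{eq:count} limits every procedure that tries to name the omitted point.
A proper learner is forced to name one, whereas an improper learner could
return the all-zero classifier and have zero risk and zero CMI under every
$\Dist_t$.

For learners with zero empirical risk on realizable sequences and $n>d^2$,
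Theorem~\ref{thm:rate} gives CMI at least $\frac d{36}\log n$. This matches
the upper bound $d\log n+2$ up to a constant factor. The order of growth can
also be extracted from the sample complexity bound of \citet{BHMZ}, so here
too the gain is in the proof.

Our argument gives no lower bound for improper learning. In that setting,
\citet{HW} obtain evaluated CMI $O(d)$ and expected empirical risk $O(d/n)$ in
the realizable case, so properness cannot be dropped from
Remark~\ref{rem:ecmi}. They leave open the corresponding assertion for CMI
itself, which \citet{HDMR20} conjectured.

\end{document}
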